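# HOW THE PENALTY PARAMETER OF ADMM LIMITS THE ACCURACY OF L1 OVER L2 MINIMIZATION UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unconstrained $L_1/L_2$ model can be solved by ADMM with an exact proximal step. We ask how accurate the output is under Gaussian noise of variance $\sigma^2$, and find that the answer depends on the penalty parameter $\beta$ of the algorithm. Let the sensing matrix $A$ have $n$ unit columns and a restricted isometry property, and let $\beta\ge2L$, where $L=\|A\|^2$. For an $s$-sparse signal of norm $r$, put $\mathcal B=\min\{r,\ \sigma^2\sqrt{sn}/(\beta r)\}$. All results hold with probability tending to one as $n/L\to\infty$. Started from the $L_1$ solution with an explicit regularization parameter, ADMM has bounded iterates, and its cluster points have error $O(\mathcal B+\sigma\sqrt{s\log n})$. Conversely, suppose that the nonzero magnitudes of the signal are not nearly equal and that $\mathcal B$ exceeds a large multiple of $\sigma\sqrt{s\log n}$. Then no regularization parameter and no starting point gives a limiting error of smaller order than $\mathcal B$. Hence, for $s\ge2$, the worst-case squared error has the $L_1$ order $\sigma^2s\log n$ only when $\beta\gtrsim\sqrt{n/s}/\log n$, and has order $\sigma^2\sqrt{sn}/\beta$ below this threshold. Solving the model globally does not help. For $s\ge2$ and every matrix with unit columns and full row rank $m\gtrsim s\log^2n$, global minimizers have worst-case squared error $\gtrsim\sigma^2\sqrt{sm}$.

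**Key words.** Proximal operator, sparsity, alternating direction method of multipliers, penalty parameter, estimation error, Gaussian noise

**AMS subject classifications.** 90C26, 62J07, 94A12

## 1. Introduction

In noisy compressive sensing one observes
$$b=Ax^*+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma^2I_m),\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has unit columns and $x^*$ has at most $s$ nonzero entries. Under a restricted isometry property (RIP), $L_1$-regularized least squares recovers $x^*$ with squared error $O(\sigma^2s\log n)$ [3]. The ratio
$$R(x):=\|x\|_1/\|x\|_2,\qquad R(0):=1,$$
is a scale-invariant alternative to the $L_1$ norm. For its constrained formulations, local optimality of sparse vectors was studied in [11, 14], stable recovery in [14, 18], and convergent algorithms in [15]. The stability bound of [18] is proportional to the norm of the noise, which under (1.1) means a squared error of order $\sigma^2m$.

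To treat noisy data, Tao [12] proposed the unconstrained model
$$\min_{x\in\mathbb R^n}F(x):=\gamma R(x)+\Phi(x),\qquad \Phi(x):=\tfrac12\|Ax-b\|_2^2,\tag{1.2}$$
and the alternating direction method of multipliers (ADMM)
$$\begin{cases}x^{k+1}\in\arg\min_x\ \gamma R(x)+\frac\beta2\|x-y^k+z^k/\beta\|_2^2,\\ y^{k+1}=\arg\min_y\ \Phi(y)+\frac\beta2\|y-x^{k+1}-z^k/\beta\|_2^2,\\ z^{k+1}=z^k+\beta(x^{k+1}-y^{k+1}).\end{cases}\tag{1.3}$$
The first line is the proximal operator of $L_1/L_2$, which was derived in [12] and studied further in [7]. Let $L$ be the largest eigenvalue of $A^\top A$. It is shown in [12] that the iterates converge to a stationary point if $\beta>2L$, $A^\top b\ne0$, and they are bounded.

In convex problems, $\beta$ changes the speed of ADMM but not its set of limits. In (1.3), however, a nonconvex function is minimized globally at every step, so the set of possible limits depends on $\beta$. This paper asks: *for a given $\beta$, how close to $x^*$ can ADMM end up?* The answer is expressed through
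$$r:=\|x^*\|_2,\qquad D:=\frac{\sigma^2\sqrt{sn}}{\beta},\qquad \mathcal B:=\min\Big\{r,\ \frac Dr\Big\}.\tag{1.4}$$
Our contributions are as follows. All of them hold on one event for the noise, whose probability tends to one as $n/L\to\infty$.

1. **We determine the attainable error, signal by signal, up to constants.** Assume RIP and $\beta\ge2L$. From the $L_1$ solution and with an explicit $\gamma$, ADMM has bounded iterates and reaches error $O(\mathcal B+\sigma\sqrt{s\log n})$ (Theorem 5.2). If $\mathcal B$ is the dominant term by a large enough factor and the magnitudes of $x^*$ are not nearly equal, then every choice of $\gamma$ and of starting point leaves an error $\gtrsim\mathcal B$ (Theorem 4.2).

2. **We locate the penalty needed to match the $L_1$ rate.** Under the same assumptions on $A$ and $\beta$, and for $s\ge2$, the worst-case squared error is $O(\sigma^2s\log n)$ if and only if $\beta\gtrsim\sqrt{n/s}/\log n$ (Corollary 6.1). This can be far above the convergence threshold $2L$. For Gaussian matrices with $m\le n$ and $\beta$ a fixed multiple of $L$, the order of the worst-case error stops improving once $m\gtrsim\sqrt{sn}\log n$ (Corollary 6.2).

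3. **We show that stronger optimality conditions can give worse estimates.** For every matrix of rank $m\gtrsim s\log^2n$ and $s\ge2$, global minimizers of (1.2) have worst-case squared error $\gtrsim\sigma^2\sqrt{sm}$ (Theorem 4.3 and Corollary 6.1). In contrast, under RIP and for $r\gtrsim\sigma\sqrt{s\log n}$, the inexact inner solver of [12] has an equilibrium with the $L_1$ rate for every $\beta$ (Corollary 6.3).

The reason is that an exact proximal step compares the current point with a dense gradient step, whose ratio is at most $\sqrt n$. When the residual is mostly noise, the current point survives this comparison only if $\gamma\gtrsim\sigma^2\sqrt n/\beta$. Such a value of $\gamma$ creates a bias of order $\min\{r,\gamma\sqrt s/r\}$.

To our knowledge, no error bound for the limits of (1.3) was available. For separable nonconvex penalties, good error bounds are known under suitable conditions for global minimizers [16], for all stationary points [10], and for local solutions reached from the $L_1$ solution [5]. Bad local minimizers for ill-conditioned matrices are constructed in [17]. Fixed points indexed by a step size were used as a hierarchy of optimality conditions by Beck and Eldar [1]. Our lower bounds follow a pattern due to Birgé and Massart [4] and Bellec [2]: the noise forces a minimal amount of regularization, which in turn forces a bias. Those works concern model selection and convex penalties, whereas here the minimal amount is set by the algorithm.

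Section 2 fixes notation, and Section 3 describes the fixed points of ADMM. Lower and upper bounds are given in Sections 4 and 5, and their consequences in Section 6. Section 7 concludes.

## 2. Preliminary

We write $\|\cdot\|$ for the Euclidean norm. Throughout, $n\ge2$, $\sigma>0$, the columns of $A$ have norm one, and $x^*\ne0$ is $s$-sparse. Since $A^\top A$ has trace $n$, we have $L\ge1$ and $1\le n/L\le m$. The function $R$ is lower semicontinuous and takes values in $[1,\sqrt n]$. We set
$$R_*:=R(x^*)\le\sqrt s,\qquad \eta:=A^\top\epsilon,\qquad \nu:=2\sigma\sqrt{\log n}.$$
For a point $x$ under discussion, we write
$$h:=x-x^*,\qquad d:=\|h\|,\qquad g:=A^\top(b-Ax)=\eta-A^\top Ah.$$
The letters $c,C$ denote positive absolute constants.

As in [12], a point $x\neq0$ is *stationary* if
$$g=\lambda\Big(\zeta-R(x)\frac{x}{\|x\|}\Big)\quad\text{for some }\zeta\in\partial\|x\|_1,\qquad\text{where }\lambda:=\frac{\gamma}{\|x\|}.\tag{2.1}$$
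In that case $\langle g,x\rangle=0$. Splitting $h$ along the support of $x^*$ gives
$$\|x\|_1-\|x^*\|_1\ge\|h\|_1-2\sqrt s\,d.\tag{2.2}$$
The next lemma is a quantitative form of an argument in [14, 18].

**Lemma 2.1.** *For every $x$,*
$$R(x)-R_*\ge\big(R(h)-3\sqrt s\big)\frac{d}{r+d}.$$

*Proof.* If $x\ne0$, then (2.2) and $\|x\|\le r+d$ give $R(x)\ge(R_*r+\|h\|_1-2\sqrt s\,d)/(r+d)$. Subtract $R_*$ and use $R_*\le\sqrt s$. If $x=0$, the right side is at most $-\sqrt s\le1-R_*$. ∎

A vector whose nonzero entries have equal magnitude is stationary for the noiseless model at every $\gamma$. A lower bound on the bias must therefore measure the distance from this case.

**Definition 2.2** (Contrast). *Let*
$$p_i:=\operatorname{sign}(x_i^*)\max\{R_*|x_i^*|/r-1,\ 0\}.$$
*The contrast of $x^*$ is $\omega:=\|p\|/\sqrt s\in[0,1]$. When $\omega>0$, we put $w:=p/\|p\|$.*

The contrast is scale-invariant, and it vanishes exactly when the nonzero magnitudes of $x^*$ are equal. The unit vector $w$ is $s$-sparse and satisfies
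$$R_*\langle x^*/r,w\rangle-\|w\|_1=\sum_i|w_i||p_i|=\omega\sqrt s.\tag{2.3}$$

**Example 2.3.** Let $s\ge2$, and let the nonzero entries of $x^*$ be proportional to $(2\sqrt s,1,\dots,1)\in\mathbb R^s$. Then $p$ has a single nonzero entry, so $\|Aw\|=1$ for every $A$, and
$$\omega=\frac{(s-1)(2-s^{-1/2})}{5s-1}\ge\frac17 .$$
Signals with independent Gaussian nonzero entries, as used in the experiments of [12], also have contrast bounded away from zero for large $s$. By the law of large numbers, $\omega^2\to\mathbb E(\sqrt{2/\pi}\,|Z|-1)_+^2>0$, where $Z$ is standard normal.

**Definition 2.4** (RIP). *We say that $A$ satisfies $\mathrm{RIP}(t)$ if $\frac34\|v\|\le\|Av\|\le\frac54\|v\|$ for all $t$-sparse $v$.*

Split any vector $v$ into blocks of $t$ entries in order of decreasing magnitude. The norms of all blocks after the first sum to at most $\|v\|_1/\sqrt t$. Thus $\mathrm{RIP}(t)$ gives $\|Av\|\ge\frac34\|v\|-2\|v\|_1/\sqrt t$, and in particular
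$$R(v)\le\sqrt t/8\quad\Longrightarrow\quad\|Av\|\ge\|v\|/2.\tag{2.4}$$

**Lemma 2.5.** *With probability at least $1-\frac1n-3\exp(-\frac1{21}\sqrt{n/L})$,*
$$\|\eta\|_\infty\le\nu,\qquad\|\eta\|\ge\tfrac34\sigma\sqrt n,\qquad\|\eta\|_4^2\le4\sigma^2\sqrt n,\qquad\|\epsilon\|^2\ge\tfrac12\sigma^2m.\tag{2.5}$$

The proof is in Appendix A. The event (2.5) does not involve $x^*$, $\gamma$ or $\beta$. Results proved on it therefore hold for all of these simultaneously.

## 3. Fixed points of ADMM

Define
$$\begin{aligned}Q(x,y)&:=\gamma R(x)+\Phi(y)+\langle\nabla\Phi(y),x-y\rangle+\tfrac\beta2\|x-y\|^2\\&=F(x)+\tfrac12\big\langle x-y,(\beta I-A^\top A)(x-y)\big\rangle.\end{aligned}\tag{3.1}$$

**Definition 3.1.** *A point $x$ is a $\beta$-fixed point if it is a global minimizer of $Q(\cdot,x)$, or equivalently of $\gamma R(\cdot)+\frac\beta2\|\cdot-x-g/\beta\|^2$.*

A $\beta$-fixed point is also a $\beta'$-fixed point for every $\beta'\ge\beta$. The following descent property is a version of [12, Lemma 5.3]; see [13] for the general theory.

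**Lemma 3.2.** *Let $(x^k,y^k,z^k)$ be generated by (1.3) from any starting point.*

*(i) We have $z^k=\nabla\Phi(y^k)$ for $k\ge1$. If $\beta\ge L$, then at every index $k$ where this identity holds,*
$$Q(x^{k+1},y^{k+1})+\tfrac38(\beta-L)\|x^{k+1}-y^k\|^2\le Q(x^{k+1},y^k)\le Q(x^k,y^k).\tag{3.2}$$

*(ii) If $\beta>L$, every cluster point of $\{x^k\}$ is a $\beta$-fixed point. For any $\beta>0$, so is the limit of $\{x^k\}$ when it exists.*

*Proof.* (i) The optimality condition of the $y$-update reads $\nabla\Phi(y^{k+1})=z^{k+1}$. Suppose that $z^k=\nabla\Phi(y^k)$. Then $x^{k+1}$ minimizes $Q(\cdot,y^k)$, which is the second inequality of (3.2). The $y$-update becomes
$$y^{k+1}-x^{k+1}=T(y^k-x^{k+1}),\qquad T:=(\beta I+A^\top A)^{-1}A^\top A.\tag{3.3}$$
The matrix $T$ commutes with $\beta I-A^\top A\succeq(\beta-L)I$, and $\|T\|\le\frac12$ for $\beta\ge L$. The first inequality now follows from (3.1).

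(ii) If $\beta>L$, then $Q\ge0$, so (3.2) gives $x^{k+1}-y^k\to0$. If $\{x^k\}$ converges, the same conclusion follows from (3.3) and $\|T\|<1$. Let $x^{k_j+1}\to\bar x$, so that $y^{k_j}\to\bar x$. For every $x$ we have $Q(x^{k_j+1},y^{k_j})\le Q(x,y^{k_j})$. Lower semicontinuity yields $Q(\bar x,\bar x)\le Q(x,\bar x)$. ∎

**Lemma 3.3.** *Every nonzero $\beta$-fixed point is stationary and satisfies*
$$\gamma\ge\frac{\|g\|^2}{2\beta\sqrt n}.\tag{3.4}$$

*Proof.* Condition (2.1) is the first-order condition of the minimization in Definition 3.1. Comparing $x$ with $x+g/\beta$ in that minimization gives
$$\gamma R(x)+\frac{\|g\|^2}{2\beta}\le\gamma R(x+g/\beta)\le\gamma\sqrt n.\qquad∎$$

## 4. Lower bounds

In this section we assume (2.5) and
$$\omega>0,\qquad\|Aw\|\le2.\tag{4.1}$$
The second condition holds for every signal under $\mathrm{RIP}(s)$. It also holds for every matrix when $x^*$ is the first signal of Example 2.3.

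### 4.1. Bias of stationary points

The following bound covers all stationary points, including saddle points.

**Lemma 4.1.** *Assume (2.5) and (4.1). If $\gamma\ge9\nu r/(2\omega)$, then every stationary point satisfies*
$$d\ge\min\Big\{\frac{\omega r}{8},\ \frac{\omega^2\gamma\sqrt s}{288\,r}\Big\}.$$

*Proof.* Let $\vartheta:=d/r$, and suppose that $\vartheta\le\omega/8$. Then $\|x\|\le9r/8$, so
$$\lambda\ge\frac{8\gamma}{9r}\ge\frac{4\nu}{\omega}.\tag{4.2}$$
We test (2.1) against $h$ and against $w$.

First, $\langle\zeta,h\rangle\ge\|x\|_1-\|x^*\|_1$, and
$$R(x)\,d\le\frac{(\sqrt s\,r+\|h\|_1)\,d}{r-d}\le\tfrac87\sqrt s\,d+\tfrac17\|h\|_1 .$$
Together with (2.2), these give
$$\langle g,h\rangle\ge\lambda\big(\tfrac12\|h\|_1-4\sqrt s\,d\big).\tag{4.3}$$

Second, put $\alpha:=\langle x^*/r,w\rangle\le1$. By (2.3), $R_*\alpha\ge\omega\sqrt s$, so $R_*\ge\omega\sqrt s$ and $\alpha\ge\omega$. Hence
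$$\|x\|_1\ge r(R_*-\vartheta\sqrt s)>0,\qquad\langle x,w\rangle\ge r(\alpha-\vartheta)>0 .$$
It follows that
$$\frac{\|x\|_1\langle x,w\rangle}{\|x\|^2}\ge\frac{(R_*-\vartheta\sqrt s)(\alpha-\vartheta)}{(1+\vartheta)^2}\ge(R_*\alpha-2\vartheta\sqrt s)(1-2\vartheta)\ge R_*\alpha-4\vartheta\sqrt s .$$
Using $\langle\zeta,w\rangle\le\|w\|_1$ and (2.3), we obtain
$$-\langle g,w\rangle\ge\lambda\sqrt s\,(\omega-4\vartheta)\ge\tfrac12\lambda\omega\sqrt s.\tag{4.4}$$

On the other hand, $g=\eta-A^\top Ah$. For every $\theta>0$, (2.5) and (4.1) give
$$\begin{aligned}\langle g,h-\theta w\rangle&=\langle\eta,h-\theta w\rangle-\|Ah\|^2+\theta\langle Ah,Aw\rangle\\&\le\nu\|h\|_1+\nu\theta\sqrt s+\theta^2 .\end{aligned}$$
Insert (4.3) and (4.4), and use $\nu\le\omega\lambda/4\le\lambda/4$. This leaves
$$4\lambda\sqrt s\,d\ge\tfrac14\theta\lambda\omega\sqrt s-\theta^2 .$$
The choice $\theta=\lambda\omega\sqrt s/8$ yields $d\ge\omega^2\lambda\sqrt s/256$. The claim follows from (4.2). ∎

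### 4.2. Limits of ADMM

We now combine this bias with the restriction (3.4) on $\gamma$.

**Theorem 4.2.** *Assume (2.5) and (4.1). Let $\beta\ge L$ and $\mathcal B\ge36\nu\sqrt s/\omega$. Then, for every $\gamma>0$, every $\beta$-fixed point $x$ satisfies*
$$\|x-x^*\|\ge\frac{\omega^2}{2304}\,\mathcal B.\tag{4.5}$$
*If $\beta>L$, the same lower bound holds for $\liminf_k\|x^k-x^*\|$ along every run of (1.3).*

*Proof.* Suppose that (4.5) fails. Then $d<r$, so $x\ne0$.

We have $D\ge\mathcal B^2\ge\sigma^2s$, which means that $\beta\le\sqrt{n/s}$. Therefore
$$\mathcal B\le\sqrt D\le\sigma\sqrt n/\beta\le\sigma\sqrt n/L,$$
and in particular $Ld\le\sigma\sqrt n/4$. By (2.5),
$$\|g\|\ge\|\eta\|-Ld\ge\sigma\sqrt n/2 .$$
Lemma 3.3 now gives $\gamma\ge\sigma^2\sqrt n/(8\beta)=D/(8\sqrt s)$. Hence $\gamma/r\ge\mathcal B/(8\sqrt s)\ge9\nu/(2\omega)$, and Lemma 4.1 yields
$$d\ge\min\Big\{\frac{\omega r}8,\ \frac{\omega^2D}{2304\,r}\Big\}\ge\frac{\omega^2\mathcal B}{2304}.$$
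This is a contradiction.

If the limit inferior is finite, it is attained at a cluster point, and Lemma 3.2(ii) applies. ∎

The parameter $\gamma$ and the starting point may be chosen with full knowledge of $x^*$ and $\epsilon$. Convergent runs with $\beta<L$ obey the bound for $\beta=L$, because their limits are $L$-fixed points. The theorem also covers the limits of the proximal gradient method with step size $1/\beta$.

### 4.3. Global minimizers

For global minimizers, the role of $\sqrt n/\beta$ is played by $\sqrt m$.

**Theorem 4.3.** *Assume (2.5) and (4.1). Let $A$ have rank $m\ge s$, and suppose that*
$$\mathcal B_0:=\min\{r,\ \sigma^2\sqrt{sm}/r\}\ge36\nu\sqrt s/\omega .$$
*Then, for every $\gamma>0$, every global minimizer $x$ of (1.2) satisfies $\|x-x^*\|\ge\omega^2\mathcal B_0/2304$.*

*Proof.* Suppose not. Then $d\le r/8$, so $x$ is nonzero and stationary.

The linear system with matrix $A$ and right side $b$ has an $m$-sparse solution, at which $F\le\gamma\sqrt m$. Thus $F(x)\le\gamma\sqrt m$ and $R(x)\le\sqrt m$. It follows that
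$$\|h\|_1\le\tfrac98\sqrt m\,r+\sqrt s\,r\le3\sqrt m\,r .$$
The hypothesis gives $36\nu r\le\sigma^2\sqrt m$, and so
$$2\gamma\sqrt m\ge\|b-Ax\|^2\ge\|\epsilon\|^2-2\nu\|h\|_1\ge\sigma^2m/4 .$$
Therefore $\gamma\ge\sigma^2\sqrt m/8$, and $\gamma/r\ge\mathcal B_0/(8\sqrt s)\ge9\nu/(2\omega)$. Lemma 4.1 gives a contradiction. ∎

## 5. Upper bound

We show that (4.5) is attained, up to a constant factor, by a specific run of ADMM.

### 5.1. Initial point

Following the experiments in [12], we start from an $L_1$ solution:
$$x^0\in\arg\min_x\big(2\nu\|x\|_1+\Phi(x)\big),\qquad y^0=x^0,\qquad z^0=\nabla\Phi(y^0).\tag{5.1}$$
The following estimates are standard; compare [3].

**Lemma 5.1.** *Assume (2.5) and $\mathrm{RIP}(1024s)$, and put $h^0:=x^0-x^*$. Then*
$$\|Ah^0\|\le8\nu\sqrt s,\qquad\|h^0\|\le16\nu\sqrt s,\qquad\|h^0\|_1\le64\nu s,\qquad R(x^0)\le10\sqrt s .$$
*If $x^0\ne0$, then also $R(x^0)-R_*\le80\nu s/\|x^0\|$.*

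*Proof.* The optimality condition is $\eta-A^\top Ah^0\in2\nu\,\partial\|x^0\|_1$. Testing it against $h^0$ and using (2.2) gives
$$\|Ah^0\|^2+\nu\|h^0\|_1\le4\nu\sqrt s\,\|h^0\| .$$
Thus $R(h^0)\le4\sqrt s$, and (2.4) yields the first three bounds.

On the support of $x^0$ we have $|(A^\top Ah^0)_i|\ge\nu$. Any subset $J$ of this support with $|J|\le1024s$ therefore satisfies $\nu\sqrt{|J|}\le\frac54\|Ah^0\|\le10\nu\sqrt s$. Hence $x^0$ is $100s$-sparse, which gives the fourth bound.

The last bound follows from $\|x^0\|_1-R_*\|x^0\|\le\|h^0\|_1+R_*\|h^0\|$. ∎

### 5.2. Error of the iterates

The regularization parameter below is computable from $\sigma$, $s$, $\beta$ and the data.

**Theorem 5.2.** *There are absolute constants $K\in\mathbb N$, $\Lambda$ and $C$ with the following property. Assume (2.5), $\mathrm{RIP}(Ks)$ and $\beta\ge2L$. Run (1.3) from (5.1) with*
$$\gamma=\Lambda\Big(\frac{\sigma^2\sqrt n}{\beta}+\nu^2\sqrt s+\nu\|x^0\|\Big),\tag{5.2}$$
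*choosing any minimizer in each $x$-update. Then*
$$\sup_k\|x^k-x^*\|\le C\big(\nu\sqrt s+\min\{\sqrt D,\ D/r\}\big).$$
*Moreover, every cluster point $\bar x$ is a $\beta$-fixed point and satisfies*
$$\|\bar x-x^*\|\le C(\nu\sqrt s+\mathcal B),\qquad R(\bar x)\le C\sqrt s .$$

The proof is in Appendix B. Descent alone does not suffice, because the sublevel sets of $F$ may contain distant points that fit the noise. We must show that the exact proximal step never jumps to them.

**Remark 5.3.** For this run, the boundedness hypothesis of [12, Theorem 5.8] is verified rather than assumed. Theorem 5.2 needs no condition on the contrast.

## 6. Consequences

### 6.1. Worst-case error

For a given noise vector, define
$$\mathcal R(\beta):=\sup_{x^*}\ \inf_{\gamma>0}\ \inf_x\ \|x-x^*\|^2 .$$
Here $x^*$ ranges over the nonzero $s$-sparse vectors, and $x$ over the $\beta$-fixed points. Define $\mathcal R_{\rm glob}$ in the same way, with $x$ ranging over the global minimizers of (1.2).

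**Corollary 6.1.** *Assume (2.5) and $2\le s\le n$.*

*(i) If $L\le\beta\le c\sqrt{n/s}/\log n$, then $\mathcal R(\beta)\ge c\,\sigma^2\sqrt{sn}/\beta$.*

*(ii) If $A$ satisfies $\mathrm{RIP}(Ks)$ and $\beta\ge2L$, then $\mathcal R(\beta)\le C\sigma^2(\sqrt{sn}/\beta+s\log n)$.*

*(iii) If $A$ has rank $m\ge Cs\log^2n$, then $\mathcal R_{\rm glob}\ge c\,\sigma^2\sqrt{sm}$.*

*Proof.* For (i), take the first signal of Example 2.3 with $r=\sqrt D$, so that $\mathcal B=\sqrt D$. For small $c$, the upper bound on $\beta$ ensures $\mathcal B\ge252\nu\sqrt s$, and Theorem 4.2 applies. For (iii), take $r^2=\sigma^2\sqrt{sm}$ and use Theorem 4.3. Part (ii) follows from Theorem 5.2 and $\mathcal B\le\sqrt D$. ∎

Parts (i) and (iii) need no RIP, and their bad signals do not depend on the noise. Under the assumptions of (ii), we conclude that $\mathcal R(\beta)=O(\sigma^2s\log n)$ if and only if $\beta\gtrsim\sqrt{n/s}/\log n$.

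### 6.2. Gaussian matrices

Let $A$ be obtained by normalizing the columns of a standard Gaussian matrix, where $Cs\log n\le m\le n$. With probability at least $1-Ce^{-cm}$, three standard facts hold [6, Chapter 9]:

- all original column norms lie within $5\%$ of $\sqrt m$;
- the original matrix has norm at most $3\sqrt n$;
- after division by $\sqrt m$, it changes the norm of every $Ks$-sparse vector by at most $5\%$.

Then $A$ satisfies $\mathrm{RIP}(Ks)$, and $n/m\le L\le10n/m$.

To compare different numbers of measurements, we fix the noise variance $\sigma_0^2$ relative to matrix entries of unit mean square. In our normalization this means $\sigma^2=\sigma_0^2/m$.

**Corollary 6.2.** *Let $A$ be as above, and let $s\ge2$ and $\beta=\theta L$ with $\theta\ge2$. If $C\theta\sqrt{sn}\log n\le m\le n$, then with probability at least $1-\frac1n-Ce^{-c\sqrt m}$,*
$$\frac{c\,\sigma_0^2}{\theta}\sqrt{\frac sn}\ \le\ \mathcal R(\beta)\ \le\ \frac{C\sigma_0^2}{\theta}\sqrt{\frac sn}.$$

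*Proof.* The condition on $m$ gives $\beta\le c\sqrt{n/s}/\log n$. Apply Lemma 2.5 and parts (i) and (ii) of Corollary 6.1. ∎

Neither bound depends on $m$. In the same range, the squared error of the $L_1$ starting point is $O(\sigma_0^2s\log n/m)$, which continues to decrease.

ADMM can nevertheless be much more accurate than global minimization. Let $m=o(n)$, $s\ge2$ and $s\log^2n=o(m)$, and take the first signal of Example 2.3 with $r^2=\sigma^2\sqrt{sm}$. For any $\beta\ge2L$, the run of Theorem 5.2 has relative error at most
$$C\big((s\log^2n/m)^{1/4}+\sqrt{m/n}\big)\to0$$
with probability tending to one. By Theorem 4.3, every global minimizer, for every $\gamma$, has relative error at least $c$.

### 6.3. Exact and inexact proximal steps

The second solver in [12], called $\mathrm{ADMM}_i$, replaces the $x$-update by finitely many inner steps. With $q=y^k-z^k/\beta$ and an inner penalty $\delta>0$, these steps are
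$$\begin{cases}x_{j+1}=\arg\min_x\ \gamma\frac{\|x\|_1}{\|u_j\|}+\frac\beta2\|x-q\|^2+\frac\delta2\|x-u_j+v_j\|^2,\\ u_{j+1}=\arg\min_u\ \gamma\frac{\|x_{j+1}\|_1}{\|u\|}+\frac\delta2\|u-x_{j+1}-v_j\|^2,\\ v_{j+1}=v_j+x_{j+1}-u_{j+1}.\end{cases}\tag{6.1}$$
We take the inner variables to be carried over between outer iterations. This scheme escapes the obstruction of Theorem 4.2.

**Corollary 6.3.** *Assume (2.5), $\mathrm{RIP}(Ks)$ and $r\ge C'\nu\sqrt s$, where $C'$ is a sufficiently large absolute constant. Then there are $\gamma>0$ and $\bar x$ with $\|\bar x-x^*\|\le C\nu\sqrt s$ such that the following holds. For all $\beta>0$, all $\delta\ge1$ and any number of inner steps, $\mathrm{ADMM}_i$ has an equilibrium with $x=\bar x$.*

*Proof.* Apply Theorem 5.2 with the penalty $\max\{2L,\sqrt{n/s}\}$, for which $D\le\sigma^2s$. It provides $\gamma\le C\nu r$ and a stationary point $\bar x$ with the stated error and $R(\bar x)\le C\sqrt s$. For large $C'$, we have $\|\bar x\|\ge r/2$ and
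$$\mu:=\gamma R(\bar x)/\|\bar x\|^2<1 .$$
Now let $\beta>0$ be arbitrary, and set
$$x=u=y=\bar x,\qquad z=\nabla\Phi(\bar x),\qquad v=-(\mu/\delta)\bar x .$$
The first subproblem in (6.1) is strongly convex. Its optimality condition at $\bar x$ is $g+\mu\bar x\in\lambda\,\partial\|\bar x\|_1$, which is (2.1).

Since $\mu<\delta$, the minimizer of the second subproblem lies on the positive ray through $\bar x$. Along this ray the objective is strictly convex, and its derivative vanishes at $\bar x$. Thus $x$, $u$ and $v$ are unchanged, and by (3.3) so are $y$ and $z$. ∎

## 7. Conclusions

When the $L_1/L_2$ proximal step is solved exactly, the penalty parameter of ADMM affects the estimation error. For RIP matrices, $\beta\ge2L$ and signals of contrast bounded away from zero, the best attainable error has order $\min\{r,\sigma^2\sqrt{sn}/(\beta r)\}$ whenever this exceeds a large multiple of the $L_1$ rate. A penalty chosen only to guarantee convergence can therefore be much too small for estimation.

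Our constants are large, so the results describe scaling and make no prediction at the problem sizes tested in [12]. We have not proved an upper bound for $\beta<2L$, or a lower bound for signals with equal magnitudes. Nor have we shown that $\mathrm{ADMM}_i$ converges to the equilibrium of Corollary 6.3.

## Appendix A. Proof of Lemma 2.5

Each $\eta_j$ is $\mathcal N(0,\sigma^2)$, so the first inequality fails with probability at most $n\cdot n^{-2}$.

For independent standard normal $Z_i$ and weights $\mu_i\ge0$, [8, Lemma 1] states that
$$\mathbb P\Big(\sum_i\mu_i(Z_i^2-1)\le-2\|\mu\|\sqrt t\Big)\le e^{-t}.$$
The eigenvalues $\mu_i$ of $AA^\top$ satisfy $\sum_i\mu_i=n$ and $\|\mu\|^2\le Ln$. Hence the second inequality fails with probability at most $e^{-n/(21L)}$. Taking all $\mu_i=1$ shows that the fourth fails with probability at most $e^{-m/16}$.

Finally,
$$\|A^\top v\|_4^4\le\|A^\top v\|_\infty^2\|A^\top v\|^2\le L\|v\|^4 ,$$
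so the map $v\mapsto\|A^\top v\|_4$ is $L^{1/4}$-Lipschitz. Also $\mathbb E\|\eta\|_4\le\sigma(3n)^{1/4}$. By Gaussian concentration [9], the third inequality fails with probability at most $\exp(-\frac12(2-3^{1/4})^2\sqrt{n/L})$. Since $1\le n/L\le m$, the lemma follows. ∎

## Appendix B. Proof of Theorem 5.2

The constants $c_1,\dots,c_4\ge1$ below do not depend on $\Lambda$ or $K$. We first take $\Lambda\ge 1088$ sufficiently large, and then $K\ge96^2$ sufficiently large. Put
$$E:=\sqrt{D+s\nu^2},\qquad N:=r+E,\qquad\bar d:=\frac{E^2+\nu\sqrt s\,r}{N},\qquad\Theta:=\frac{\Lambda}{68}.$$
Then
$$\nu\sqrt s\le\bar d\le E\le N,\qquad\bar d\le\nu\sqrt s+\min\{\sqrt D,D/r\}.\tag{B.1}$$
By (5.2), $\gamma\sqrt s=\Lambda(E^2+\nu\sqrt s\,\|x^0\|)$. Since $\big|\|x^0\|-r\big|\le16\nu\sqrt s$, this gives
$$\Lambda\bar dN/17\le\gamma\sqrt s\le17\Lambda\bar dN.\tag{B.2}$$
We distinguish two cases.

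- *Weak signal*, $r\le32E$. Then $N\le33^2\bar d$.
- *Strong signal*, $r>32E$. Then $r\ge N/2$ and $\|x^0\|\ge N/4$.

We will repeatedly use the identity
$$F(x)-F(x^*)=\tfrac12\|Ah\|^2-\langle\eta,h\rangle+\gamma\big(R(x)-R_*\big).\tag{B.3}$$

**Step 1: the initial value.** At $x^0$, the first two terms on the right of (B.3) total at most $96s\nu^2\le96\bar d^{\,2}$, by Lemma 5.1. For a weak signal, the last term is at most $10\gamma\sqrt s$. For a strong signal, it is at most $320\gamma\sqrt s\,\bar d/N$. By (B.2), in both cases
$$F(x^0)-F(x^*)\le\Delta:=c_1\Lambda\bar d^{\,2},\qquad\Delta+3\gamma\sqrt s\le c_2\Lambda N^2.\tag{B.4}$$

**Step 2: points near the signal.** Let $x$ satisfy $d\le\Theta N$ and $F(x)\le F(x^0)$. We claim that
$$d\le c_3\min\{\sqrt\Lambda\,N,\ \Lambda\bar d\}.\tag{B.5}$$
Since $r+d\le2\Theta N$, (B.1) and (B.2) give $\gamma/(r+d)\ge2\bar d/\sqrt s\ge2\nu$. Hence
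$$\langle\eta,h\rangle\le\nu R(h)\,d\le\frac{\gamma R(h)\,d}{2(r+d)}.\tag{B.6}$$
By (B.3) and Lemma 2.1,
$$\Delta\ge F(x)-F(x^*)\ge\tfrac12\|Ah\|^2+\gamma\Big(\frac{R(h)}2-3\sqrt s\Big)\frac d{r+d}\ge-3\gamma\sqrt s.\tag{B.7}$$

Suppose first that $R(h)>\sqrt{Ks}/8$. Then $R(h)\ge12\sqrt s$, so (B.7) gives
$$\Delta\ge\frac{\gamma R(h)\,d}{4(r+d)}\ge\frac{\sqrt K\,\bar d\,d}{16}.$$
Thus $d\le\bar d$ once $K\ge(16c_1\Lambda)^2$.

Otherwise (2.4) applies to $h$, and (B.7) gives
$$\frac{d^2}8\le\Delta+3\gamma\sqrt s\,\frac d{r+d}.$$
Bounding the last fraction by one, we get $d^2\le8(c_1+51)\Lambda\bar dN$. This proves the first bound in (B.5), and also the second for a weak signal. For a strong signal, the fraction is at most $2d/N$. Then $d^2/8\le c_1\Lambda\bar d^{\,2}+102\Lambda\bar d\,d$, which proves the second bound.

**Step 3: the iterates never jump away.** By (3.1), (3.2) and $Q(x^0,y^0)=F(x^0)$, for all $k\ge0$ we have
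$$F(x^k)+\tfrac\beta4\|x^k-y^k\|^2\le F(x^0),\qquad F(x^{k+1})+\tfrac\beta4\|x^{k+1}-y^k\|^2\le F(x^0).\tag{B.8}$$
Here we used $\beta-L\ge\beta/2$. Note also that $\beta\ge2$.

We prove by induction that $\|x^k-x^*\|\le\Theta N$. For $k=0$, this follows from Lemma 5.1 and $\Theta\ge16$. Suppose that it holds for $k$, so that Step 2 applies to $x^k$. By (B.4), (B.7) and (B.8),
$$\|x^k-y^k\|^2\le2(\Delta+3\gamma\sqrt s)\le2c_2\Lambda N^2 .$$
With (B.5), this gives, for large $\Lambda$,
$$\|y^k-x^*\|\le(c_3+\sqrt{2c_2})\sqrt\Lambda\,N\le\Theta N/2 .$$

Now take $x=x^{k+1}$, and assume that $d>\Theta N$. Then $\|x-y^k\|\ge d/2$ and $d/(r+d)\ge\frac12$. Hölder's inequality gives $\|h\|_{4/3}\le R(h)^{1/2}d$. By (2.5) and (5.2),
$$\langle\eta,h\rangle\le\|\eta\|_4R(h)^{1/2}d\le\frac{\beta d^2}{32}+\frac{32\sigma^2\sqrt n}{\beta}R(h)\le\frac{\beta d^2}{32}+\frac\gamma2R(h).$$
Lemma 2.1 gives $\gamma(R(x)-R_*)\ge\frac\gamma2R(h)-3\gamma\sqrt s$. Substituting both estimates into (B.3) and the second inequality of (B.8), we find
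$$\Delta\ge F(x)-F(x^*)+\frac{\beta d^2}{16}\ge\frac{\beta d^2}{32}-3\gamma\sqrt s .$$
By (B.4), $d\le4\sqrt{c_2\Lambda}\,N$. For large $\Lambda$, this contradicts $d>\Theta N$.

The induction is complete. Every iterate therefore satisfies (B.5), and (B.1) gives the first assertion of the theorem.

**Step 4: cluster points.** Let $x=\bar x$ be a cluster point. It is a $\beta$-fixed point by Lemma 3.2. By lower semicontinuity, it satisfies the hypotheses of Step 2. From (B.3), (B.6) and (B.7),
$$\gamma\big(R(\bar x)-R_*\big)\le\Delta+\frac{\gamma R(h)\,d}{2(r+d)}\le2\Delta+3\gamma\sqrt s .$$
Since $\Delta\le17c_1\gamma\sqrt s$ by (B.2), we obtain $R(\bar x)\le c_4\sqrt s$. For $K\ge64c_4^2$, (2.4) then gives $\|\bar x\|\le2\|A\bar x\|$.

If $\bar x\ne0$, stationarity gives $\langle g,\bar x\rangle=0$, that is,
$$\|A\bar x\|^2=\langle A\bar x,Ax^*\rangle+\langle\eta,\bar x\rangle\le\|A\bar x\|\big(\tfrac54r+2c_4\nu\sqrt s\big).$$
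Hence $d\le C(r+\nu\sqrt s)$, which is also true if $\bar x=0$. Step 3 gives $d\le C(\nu\sqrt s+D/r)$. The smaller of these two bounds is $C(\nu\sqrt s+\mathcal B)$. ∎
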